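# The Persistence of Oscillations in Lossless Power Networks with Nonadjacent Undamped Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the swing equations of a connected lossless network in which some, but not all, nodes are undamped. The Jacobian may then have purely imaginary eigenvalues, and we ask whether the corresponding oscillations survive in the nonlinear system. We answer this question when no two undamped nodes are adjacent, as in the Bergen–Hill model with undamped generators. In such a network, an equilibrium with line angles below $\pi/2$ is asymptotically stable if and only if it lies on no invariant line whose direction has entries $0,\pm1$ and is supported on the undamped nodes. Deciding this is coNP-complete. If every undamped node injects positive power, all such equilibria are asymptotically stable and every bounded solution approaches the set of equilibria. A four-node example shows that the last statement fails when undamped nodes are adjacent. The main tool is a linear independence theorem for motions of pendula with constant torque, proved through their singularities in complex time. Finally, for $N\ge2$ identical undamped generators at one bus of an otherwise damped network, we show that the slowest small solutions decay exactly like $t^{-1/(2N-2)}$, for all but finitely many loadings.

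**Key words.** Swing equation, partial damping, nonhyperbolic equilibrium, asymptotic stability, movable singularities, algebraic decay.

## 1. Introduction

This paper concerns the lossless swing equations
$$
m_j\ddot\delta_j+d_j\dot\delta_j=P_j-\sum_{l=1}^n a_{jl}\sin(\delta_j-\delta_l),\qquad j=1,\dots,n. \tag{1.1}
$$
Here $\delta_j$ is the angle, $m_j$ the inertia, $d_j\ge0$ the damping, and $P_j$ the power injection of node $j$. The weights $a_{jl}=a_{lj}\ge0$ define a connected graph, and $\sum_jP_j=0$. We write $\mathcal U=\{j:d_j=0\}$ and $\mathcal D=\{j:d_j>0\}$. Throughout, $\mathcal D\neq\emptyset$, $m_j>0$ on $\mathcal U$, and $m_j\ge0$ on $\mathcal D$. Most of our results assume

**(A)** no two undamped nodes are adjacent.

An important example is the structure-preserving model of Bergen and Hill [2]. There, each generator is attached to a bus that is damped by its frequency-dependent load, so (A) holds whichever generators are undamped.

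Gholami and Sun [3] determined when partial damping produces purely imaginary eigenvalues in (1.1). Two identical undamped generators at the same bus already do so. The linearized system then oscillates forever, but linearization does not decide the behavior of (1.1). This leaves the question of *which undamped oscillations persist in the nonlinear system, and how quickly the others die out*.

### 1.1. Literature Review

When every node is damped, lossless swing equations have no nonconstant periodic solutions [1]. For partial damping, the available criteria are linear. Following an idea of Skar [15], Gholami and Sun [3] characterized imaginary eigenvalues by the failure of an observability condition, and computed the first Lyapunov coefficient in two examples. Koerts et al. [9] studied linear networks with undamped nodes. They reduced stability for *all* parameter values to an NP-complete coloring problem. Related linear arrays are treated in [16].

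For general systems with imaginary eigenvalues, sufficient stability conditions and power-law decay estimates are known in terms of the cubic normal form [4, 5]. No normal form of fixed order suffices for our question, because the first dissipative term can have arbitrarily high degree (Appendix C). We are not aware of an earlier necessary and sufficient condition for asymptotic stability in this setting.

Our proofs use several classical ideas. Logarithmic expansions at movable singularities, called psi-series, are described in [7] and were applied to the driven pendulum in [12]. Oscillations along straight lines are Rosenberg's similar normal modes [13]. The passage from a formal decaying solution to a true one follows the strategy of Kuznetsov [10].

### 1.2. Contributions

1. We prove that the functions $e^{\pm\mathrm i x}$ of distinct nonconstant motions $x$ of pendula with positive constant torques are linearly independent, even modulo meromorphic functions (Theorem 3.3).

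2. Under (A), we show that undamped nodes with $P_j\ne0$ can oscillate without dissipation only in groups whose members move identically up to sign (Theorem 4.2). If all undamped nodes have $P_j>0$, no such oscillation exists at any amplitude (Corollary 4.3). This extends the exclusion of periodic solutions in [1] to the Bergen–Hill model with no generator damping. Assumption (A) cannot be dropped (Section 6.2).

3. Under (A), or when $|\mathcal U|=2$, we give a finite necessary and sufficient condition for asymptotic stability of an equilibrium with line angles below $\pi/2$ (Theorem 4.6). Under (A), checking it is coNP-complete (Corollary 4.7).

4. For $N\geq 2$ identical undamped generators at one bus of an otherwise damped network, we find the sharp decay rate $t^{-1/(2N-2)}$, outside an explicit finite set of loadings (Theorem 5.1).

### 1.3. Organization

Section 2 states the problem. Section 3 proves the independence theorem, and Section 4 applies it to stability. Section 5 treats the decay rate, Section 6 gives examples, and Section 7 concludes. Three proofs are placed in the appendices.

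## 2. Background

### 2.1. Notations

We write $\mathrm i=\sqrt{-1}$, and $\mathbf 1$ for the vector of ones. Let $M=\operatorname{diag}(m_j)$, $D=\operatorname{diag}(d_j)$, and $f_j(\delta)=\sum_la_{jl}\sin(\delta_j-\delta_l)-P_j$. Then (1.1) reads $M\ddot\delta+D\dot\delta+f(\delta)=0$. The *flow* from $j$ into $l$ is $a_{jl}\sin(\delta_j-\delta_l)$. The state $y$ consists of $\delta\in\mathbb R^n$ and the velocities of the nodes with $m_j>0$. The symbol $\asymp$ means equality up to positive constant factors.

### 2.2. Problem Statement

The functions
$$
W=\tfrac12\sum_jm_j\dot\delta_j^2-\sum_{j<l}a_{jl}\cos(\delta_j-\delta_l)-\sum_jP_j\delta_j,\qquad \mathcal I=\sum_j(m_j\dot\delta_j+d_j\delta_j)
$$
satisfy
$$
\dot W=-\sum_jd_j\dot\delta_j^2,\qquad \dot{\mathcal I}=0. \tag{2.1}
$$
The rotation $\delta\mapsto\delta+c\mathbf 1$ preserves (1.1) and adds $c\sum_j d_j$ to $\mathcal I$. We factor it out by working on one level set of $\mathcal I$. Stability always refers to this level set.

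An *operating point* is an equilibrium $y^0=(\delta^0,0)$ with $\cos(\delta_j^0-\delta_l^0)>0$ on every line. The matrix $L=\nabla f(\delta^0)$ is then the Laplacian of a connected graph. After adding a constant to $W$, we therefore have $W\asymp|y-y^0|^2$ near $y^0$. When all inertias are positive, the Jacobian has a nonzero imaginary eigenvalue if and only if
$$
L\epsilon=\lambda M\epsilon,\qquad D\epsilon=0 \tag{2.2}
$$
for some $\lambda$ and some $\epsilon\ne0$ [3].

A *hidden oscillation* is a nonconstant solution of (1.1), bounded on $\mathbb R$, in which every damped angle is constant. We ask the following questions.

(i) What form can hidden oscillations take?

(ii) When is an operating point asymptotically stable?

(iii) If it is asymptotically stable although (2.2) has a solution, how fast do solutions converge?

The first two questions are linked by a standard lemma.

**Lemma 2.1.** *The $\omega$-limit set of a solution bounded for $t\ge0$ consists of equilibria and hidden oscillations. An operating point is asymptotically stable if and only if no sequence of hidden oscillations converges to it uniformly on $\mathbb R$.*

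*Proof.* The first statement is LaSalle's principle applied to (2.1). An operating point is an isolated equilibrium and a strict local minimum of $W$, so it is Lyapunov stable. If some neighborhood contains no hidden oscillation, the first statement gives convergence. Conversely, a nearby hidden oscillation has constant positive energy and cannot converge to $y^0$. ∎

## 3. Linear Independence of Pendulum Motions

Under (A), each moving node of a hidden oscillation is a pendulum,
$$
\ddot x=p-k\sin x,\qquad k>0, \tag{3.1}
$$
and each damped node imposes a linear relation on the functions $e^{\pm\mathrm ix}$. For $p=0$ these functions are elliptic or hyperbolic, hence meromorphic on $\mathbb C$, and Landen transformations give nontrivial relations among them (compare [8]). We show that for $p>0$ there are no relations.

For $z\in\mathbb C^3$ near $0$, put
$$
I(z_1,z_2,z_3)=\int_0^1\big(1+z_1r^2+z_2r^2\log r+z_3r^4\big)^{-1/2}\,dr .
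$$
By the implicit function theorem, the equation
$$
\Phi\cdot I\big((z_1+z_2\log\Phi)\Phi^2,\;z_2\Phi^2,\;z_3\Phi^4\big)=1 \tag{3.2}
$$
defines a holomorphic germ $\Phi(z_1,z_2,z_3)$ with $\Phi(0)=1$. This one function describes the nearest singularities of every solution of (3.1).

**Lemma 3.1 (nearest singularities).** *A nonconstant solution $x$ of (3.1) is not entire. Suppose it is holomorphic for $|t|<R$ and does not extend to a point $t_0$ with $|t_0|=R$. Put $\tau=t-t_0$, and fix a branch of $\log\tau$ on the radius $[0,t_0)$. Then there are $\sigma\in\{\pm1\}$ and $\gamma\in\mathbb C$ such that, on this radius near $t_0$,*
$$
-\frac4k\,e^{\mathrm i\sigma x}=\tau^2\,\Phi\big(\tau^2(\gamma+\alpha\log\tau),\,\alpha\tau^2,\,\kappa\tau^4\big)^2,\qquad \alpha=\mathrm i\sigma p,\quad\kappa=\frac{k^2}{16}. \tag{3.3}
$$

*Proof.* Let $E=\frac12\dot x^2-px-k\cos x$ be the energy. For $\sigma=\pm1$, define $u=\pm2\mathrm ik^{-1/2}e^{\mathrm i\sigma x/2}$ and $Y=-(E+px)/2$. Then
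$$
\dot u^2=1+Yu^2+\kappa u^4,\qquad \dot Y=\alpha\,\dot u/u. \tag{3.4}
$$

**Step 1.** Suppose that the values $u_1,Y_1$ at a point $t_1$ make $u_1$ and $Y_1u_1^2$ sufficiently small. We claim that $x$ is not holomorphic on the closed disc $|t-t_1|\le2|u_1|$.

Choose the sign of $u$ so that $\dot u(t_1)$ is close to $1$. The path
$$
t(r)=t_1-u_1\int_r^1\big(1+(Y_1+\alpha\log s)u_1^2s^2+\kappa u_1^4s^4\big)^{-1/2}ds,\qquad 0\le r\le1,
$$
stays in that disc. By uniqueness for (3.4), the continuation of $(u,Y)$ along it is $(ru_1,\,Y_1+\alpha\log r)$. If $x$ were holomorphic on the disc, the exponential $u$ would vanish at $t(0)$. This proves the claim.

A nonconstant entire $x$ has dense range, so it takes values near $\mathrm i\rho$ for arbitrarily large $\rho>0$. With $\sigma=1$, this contradicts the claim. Hence $x$ is not entire.

**Step 2.** If $e^{|\operatorname{Im}x|}\le C(1+|x|)$ on $[0,t_0)$, Gronwall's inequality would bound $x$ and $\dot x$ there, and $x$ would extend to $t_0$. So the radius contains points $t_1$ at which, for a suitable $\sigma$, both $u_1$ and $Y_1u_1^2$ are as small as we wish. Fix such a point. Step 1 gives $|t_0-t_1|\le2|u_1|$.

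Follow $u$ along $[t_1,t_0)$. As long as $|\dot u-1|\le\frac12$, we have $|u|\le4|u_1|$ and $\operatorname{Re}(u\bar t_0)$ is strictly increasing. Thus $\arg u$ changes by at most $2\pi$. It follows that
$$
Yu^2=\big(Y_1+\alpha\log(u/u_1)\big)u^2
$$
remains small, and (3.4) improves the bound to $|\dot u-1|\le\frac14$. By continuity, the bound holds on all of $[t_1,t_0)$.

Therefore $u$ has a limit at $t_0$. The limit is $0$, since otherwise $x$ and $\dot x$ would have finite limits. Consequently $Yu^2\to0$ as well.

**Step 3.** Since $Y-\alpha\log u$ is constant, integration of (3.4) gives $\tau=u\,I(Yu^2,\alpha u^2,\kappa u^4)$. Hence $u/\tau\to1$, and $Y=\gamma+\alpha\log\tau+\alpha\log(u/\tau)$ for a constant $\gamma$. So $u/\tau$ solves (3.2) with the arguments shown in (3.3). ∎

Define functions $G_s,H_s$ by
$$
\Phi(z,0,b)^{-2}=\sum_{s\ge0}G_s(z)b^s,\qquad \Phi(z,0,b)^{2}=\sum_{s\ge0}H_s(z)b^s .
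$$

**Lemma 3.2.** *Fix an integer $\ell\ge0$. The following functions of $\xi$, where $\alpha\in\mathbb C\setminus\{0\}$ and $r,s\geq0$, are linearly independent modulo constants:*
$$
G_s^{(r)}(\alpha\xi)\quad(r+2s=\ell),\qquad H_s^{(r)}(\alpha\xi)\quad(r+2s+2=\ell).
$$

*Proof.* See Appendix A. ∎

We can now prove the main result of this section.

**Theorem 3.3 (independence of pendulum motions).** *Let $x_1,\dots,x_N$ be nonconstant real solutions of $\ddot x_j=p_j-k_j\sin x_j$ with $p_j,k_j>0$. Suppose the functions $e^{\mathrm ix_j}$ are pairwise distinct. If*
$$
\sum_j\big(b_je^{\mathrm ix_j}+b_j'e^{-\mathrm ix_j}\big),\qquad b_j,b_j'\in\mathbb C,
$$
*extends meromorphically to $\mathbb C$, then all $b_j$ and $b_j'$ vanish.*

*Proof.* Discard the indices with $b_j=b_j'=0$, and suppose some remain. Let $R<\infty$ be the least radius of convergence of the $x_j$ at $0$. Choose $t_0$ with $|t_0|=R$ such that the set $J$ of indices with $x_j$ singular at $t_0$ is nonempty.

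Lemma 3.1 assigns a triple $(\alpha_j,\gamma_j,\kappa_j)$ to each $j\in J$. Since $p_j>0$, this triple determines $\sigma_j$ and $k_j$, and hence $e^{\mathrm ix_j}$. So the triples are distinct, and $\alpha_j\neq0$.

Multiply the given sum by $\tau^2$ and insert (3.3). The terms with $j\in J$ become $F(\tau,\tau^2\log\tau)$, where
$$
F(\tau,\xi)=\sum_{j\in J}\big(A_j\Phi_j^{-2}+B_j\tau^4\Phi_j^2\big),\qquad \Phi_j=\Phi(\alpha_j\xi+\gamma_j\tau^2,\,\alpha_j\tau^2,\,\kappa_j\tau^4),
$$
and $(A_j,B_j)\ne(0,0)$. By hypothesis, $F(\tau,\tau^2\log\tau)$ agrees on the radius with a meromorphic germ $g(\tau)$. This germ is bounded on the radius, so it is holomorphic.

A nonzero holomorphic germ in $(\tau,\xi)$ cannot vanish along $\xi=\tau^2\log\tau$. Indeed, give $\tau$ and $\xi$ weights $1$ and $2$. The part of lowest weight $w$ becomes $\tau^w$ times a nonzero polynomial in $\log\tau$, while the rest is $o(\tau^w)$. Hence $F(\tau,\xi)=g(\tau)$ does not depend on $\xi$.

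Consider the moments
$$
A_{\alpha rs}=\sum_{j:\,\alpha_j=\alpha}A_j\gamma_j^r\kappa_j^s,\qquad B_{\alpha rs}=\sum_{j:\,\alpha_j=\alpha}B_j\gamma_j^r\kappa_j^s,
$$
and assign them the orders $r+2s$ and $r+2s+2$, respectively. The triples are distinct, so polynomial interpolation shows that some moment is nonzero. Let $\ell$ be the least order of a nonzero moment.

Expand each $\Phi_j^{\pm2}$ about $(\alpha_j\xi,0,0)$, and take the coefficient of $\tau^{2\ell}$ in $F$. A term with $c\ge1$ derivatives in the second argument carries a moment of order $\ell-c$, so it vanishes. What remains is
$$
\sum_\alpha\Big(\sum_{r+2s=\ell}\frac{A_{\alpha rs}}{r!}G_s^{(r)}(\alpha\xi)+\sum_{r+2s+2=\ell}\frac{B_{\alpha rs}}{r!}H_s^{(r)}(\alpha\xi)\Big).
$$
This must be constant in $\xi$, which contradicts Lemma 3.2. ∎

## 4. Impact of Nonlinearity on Oscillations and Stability

### 4.1. Structure of Hidden Oscillations

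Assume (A) and fix a hidden oscillation. For $j\in\mathcal U$, define constants $k_j\ge0$ and $\psi_j$ by
$$
m_jk_je^{\mathrm i\psi_j}=\sum_{v\in\mathcal D}a_{jv}e^{\mathrm i\delta_v}. \tag{4.1}
$$
Then $\ddot\delta_j=P_j/m_j-k_j\sin(\delta_j-\psi_j)$. Call $j$ *moving* if $\delta_j$ is nonconstant. Boundedness forces $k_j>0$ for every moving node.

**Definition 4.1 (balanced group).** A nonempty set $C$ of moving nodes, with signs $\epsilon_j=\pm1$, is a *balanced group* if the functions $\epsilon_j(\delta_j-\psi_j)$, $j\in C$, agree modulo $2\pi$ with one function $x_C$, and
$$
c_{Cv}:=\sum_{j\in C}\epsilon_ja_{jv}e^{\mathrm i\epsilon_j(\psi_j-\delta_v)}=0\qquad\text{for all }v\in\mathcal D. \tag{4.2}
$$

Under the first condition, the total flow from $C$ into $v$ is $\operatorname{Im}(c_{Cv}e^{\mathrm ix_C})$. Thus a balanced group sends no net flow to any damped node.

A nonconstant solution of (3.1) determines $p$ and $k$. Hence $\epsilon_jP_j/m_j$ and $k_j$ are the same for all $j\in C$. Summing (1.1) over $C$ gives $(\sum_C\epsilon_jm_j)\ddot x_C=\sum_CP_j$. Since $\ddot x_C$ is nonconstant, both sums vanish. In particular, both signs occur in $C$.

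**Theorem 4.2 (hidden oscillations).** *Assume (A). In every hidden oscillation, the moving nodes with $P_j\ne0$ split into balanced groups with signs $\epsilon_j=\operatorname{sgn}P_j$.*

*Proof.* For these nodes, $x_j=\epsilon_j(\delta_j-\psi_j)$ solves (3.1) with $p=|P_j|/m_j>0$. Group them according to the function $e^{\mathrm ix_j}$. The total flow into a damped node $v$ is constant, and the flows from undamped nodes with $P_j=0$ are meromorphic. Hence $\sum_C\operatorname{Im}(c_{Cv}e^{\mathrm ix_C})$ extends meromorphically to $\mathbb C$. Theorem 3.3 gives $c_{Cv}=0$. ∎

**Corollary 4.3.** *Assume (A), and suppose that $P_j/m_j+P_l/m_l\ne0$ for all distinct $j,l\in\mathcal U$. This holds, for instance, if $P_j>0$ on $\mathcal U$. Then (1.1) has no hidden oscillation and no nonconstant periodic solution. Every solution bounded for $t\ge0$ approaches the set of equilibria, and every operating point is asymptotically stable.*

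*Proof.* The hypothesis excludes balanced groups. By Theorem 4.2, only an undamped node with $P_j=0$ can move in a hidden oscillation, and there is at most one such node. Conservation of $\mathcal I$ makes its velocity constant, and boundedness makes it zero. Lemma 2.1 gives the remaining statements. ∎

### 4.2. Necessary and Sufficient Condition for Asymptotic Stability

The following notion is the nonlinear counterpart of (2.2).

**Definition 4.4 (mirror mode).** A *mirror mode* at an operating point is a nonzero vector $\epsilon\in\{0,\pm1\}^n$ such that $D\epsilon=0$ and $f(\delta^0+s\epsilon)$ is a multiple of $M\epsilon$ for every $s\in\mathbb R$.

Under (A), this is a finite condition. Let $C\subseteq\mathcal U$ be the support of $\epsilon$. For $j\in C$ and $v\in\mathcal D$,
$$
\begin{aligned}
f_j(\delta^0+s\epsilon)&=(L\epsilon)_j\sin s-P_j(1-\cos s),\\
f_v(\delta^0+s\epsilon)&=(L\epsilon)_v\sin s+(1-\cos s)\sum_{l\in C}a_{lv}\sin(\delta_l^0-\delta_v^0),
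\end{aligned}
$$
and the other components vanish. So $\epsilon$ is a mirror mode exactly when it solves (2.2) and
$$
\frac{\epsilon_jP_j}{m_j}\ \text{ is the same for all }j\in C,\qquad \sum_{j\in C}a_{jv}\sin(\delta_j^0-\delta_v^0)=0\ \text{ for all }v\in\mathcal D. \tag{4.3}
$$

Theorem 4.2 says nothing about nodes with $P_j=0$, for which Landen-type cancellations are possible. The next lemma shows that, near an operating point, these cancellations create no new obstruction to asymptotic stability.

**Lemma 4.5.** *Assume (A), and let a sequence of hidden oscillations converge uniformly to an operating point. Then some member of the sequence contains a balanced group and satisfies, after a rotation, $\delta_v=\delta_v^0$ for all $v\in\mathcal D$.*

*Proof.* See Appendix B. ∎

**Theorem 4.6 (asymptotic stability).** *Suppose that (A) holds or that $|\mathcal U|=2$. An operating point is asymptotically stable if and only if it has no mirror mode.*

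*Proof. Necessity:* Let $\epsilon$ be a mirror mode, and write $f(\delta^0+s\epsilon)=g(s)M\epsilon$. Then $g(0)=0$ and $g'(0)=\epsilon^\top L\epsilon/\epsilon^\top M\epsilon>0$. Since $\mathbf 1^\top f=0$, we also have $\mathbf 1^\top M\epsilon=0$. The small periodic solutions of $\ddot s+g(s)=0$ therefore give hidden oscillations $\delta^0+s(t)\epsilon$ on the level set of $\mathcal I$. Lemma 2.1 excludes asymptotic stability.

*Sufficiency:* Suppose the operating point is not asymptotically stable. By Lemma 2.1, hidden oscillations converge to it.

Under (A), take the balanced group $C$ from Lemma 4.5, with common values $p=\epsilon_jP_j/m_j$ and $k=k_j$. Extend its signs by zero to a vector $\epsilon$. For $j\in C$, we have $k\sin(\delta_j^0-\psi_j)=\epsilon_jp$ and $m_jk\cos(\delta_j^0-\psi_j)=L_{jj}>0$. Hence $\epsilon_j(\delta_j^0-\psi_j)\equiv\theta:=\arcsin(p/k)$ modulo $2\pi$. By (4.2),
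$$
f(\delta^0+s\epsilon)=\big(k\sin(\theta+s)-p\big)M\epsilon ,
$$
so $\epsilon$ is a mirror mode.

Now let $\mathcal U=\{1,2\}$. In a hidden oscillation, (2.1) and boundedness give $\delta_1=b_1+m_2s(t)$ and $\delta_2=b_2-m_1s(t)$ with constants $b_1,b_2$. Some damped node is adjacent to $\mathcal U$, and the flow into it is constant on an interval of values of $s$. This forces $m_1=m_2$.

The motion thus lies on a line with direction $\epsilon=(1,-1,0,\dots,0)$. By analyticity, $f$ is a multiple of $M\epsilon$ on the whole line. Since $s$ is bounded, $\ddot s$ vanishes somewhere, so $\delta(t)$ passes through a zero of $f$. For a small oscillation, this zero is $\delta^0$ up to rotation. Hence $\epsilon$ is a mirror mode. ∎

Solvability of (2.2) is a question of linear algebra. The restriction to entries $0,\pm1$ makes the nonlinear question combinatorial.

**Corollary 4.7.** *For networks satisfying (A), with rational $m_j,d_j,a_{jl},\cos\delta_j^0,\sin\delta_j^0$ given in binary, deciding whether an operating point is asymptotically stable is coNP-complete.*

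*Proof.* A mirror mode can be verified in polynomial time through (2.2) and (4.3). For hardness, take a star with a damped center $v$, zero injections, and $\delta^0=0$. Let the leaves be undamped, with $m_j=a_{jv}=w_j$ for given positive integers $w_j$. A mirror mode exists if and only if $\sum_j\epsilon_jw_j=0$ has a nonzero solution with $\epsilon_j\in\{0,\pm1\}$. This is the equal-subset-sum problem, which is NP-complete [18]. ∎

## 5. Decay Rate for Identical Undamped Generators

Let $\mathcal U=\{1,\dots,N\}$ with $N\ge2$. Suppose each undamped node has inertia $m$, injection $P$, and a single line of weight $a$ to the same damped node $v$. At an operating point we may take $\delta_j^0-\delta_v^0=\theta:=\arcsin(P/a)$ for all $j\in\mathcal U$. The linearization has $N-1$ undamped modes of frequency $\nu_0=\sqrt{(a/m)\cos\theta}$.

Put $\mu=\tan\theta$, and define the power series $X(\zeta)=\sum_{l\ge1}c_l\zeta^l$ by $c_1=1$ and
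$$
(\zeta\partial_\zeta)^2X=\sin X-\mu(1-\cos X). \tag{5.1}
$$
For example, $c_2=-\mu/6$ and $c_3=(\mu^2-1)/48$.

By induction, $c_l$ is a polynomial in $\mu$ of degree at most $l-1$. Its coefficient $\lambda_l$ of $\mu^{l-1}$ satisfies $(l^2-1)\lambda_l=-\frac12\sum_{0<r<l}\lambda_r\lambda_{l-r}$, so $\lambda_l$ has sign $(-1)^{l-1}$. The hypothesis of the next theorem therefore excludes only finitely many $\theta$.

**Theorem 5.1 (sharp decay rate).** *In this setting, suppose $c_2c_3\cdots c_N\ne0$.*

*(i) Every solution starting near $y^0$ satisfies $|y(t)-y^0|\le Ct^{-1/(2N-2)}$ for $t\geq1$.*

*(ii) Some solution satisfies $|y(t)-y^0|\asymp t^{-1/(2N-2)}$ as $t\to\infty$.*

The exponent has a simple source. By spreading their phases evenly, $N$ generators can cancel their first $N-1$ harmonics, but not the first $N$.

*Proof.* Part (ii) is proved in Appendix C. For (i), put $\eta^2=W(0)-W(1)$. It suffices to show that $W(0)=O(\eta^{2/N})$ for small $W(0)$. Then $W(t+1)\le W(t)-cW(t)^N$, which gives $W(t)=O(t^{-1/(N-1)})$.

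**Step 1.** By (2.1), the damped velocities are $O(\eta)$ in $L^2(0,1)$, so the damped angles vary by $O(\eta)$. Let $x_j$ solve $m\ddot x=P-a\sin x$ with the same initial data as $\delta_j(t)-\delta_v(0)$. By Gronwall's inequality, these two functions differ by $O(\eta)$ in $C^1[0,1]$. Conservation of $\mathcal I$ then gives a constant $b$ with
$$
\Big\|\sum_{j=1}^N\dot x_j-b\Big\|_{L^2(0,1)}=O(\eta). \tag{5.2}
$$

**Step 2.** In one degree of freedom, the Birkhoff normalization converges [14]. Hence
$$
x_j=\theta+\mathcal X(\zeta_je^{\mathrm i\nu_jt},\bar\zeta_je^{-\mathrm i\nu_jt}),\qquad \nu_j=\nu_0+O(|\zeta_j|^2),
$$
with $\mathcal X(\zeta,\bar\zeta)=\zeta+\bar\zeta+\cdots$ convergent. Setting $\bar\zeta=0$ in its differential equation gives (5.1), so $\mathcal X(\zeta,0)=X(\zeta)$. For $l\geq1$, the coefficient of $e^{\mathrm il\nu_jt}$ in $x_j$ is therefore $\zeta_j^l(c_l+O(|\zeta_j|^2))$.

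Let $\rho=\max_j|\zeta_j|$. Delete the harmonics of order above $N$ from the function in (5.2), and call the result $g$. Then $\|g\|_{L^2}=O(\eta+\rho^{N+1})$, and $g$ is annihilated by
$$
\partial_t\prod_{j=1}^N\ \prod_{1\le|l|\le N}(\partial_t-\mathrm il\nu_j).
$$
This operator converges as $\rho\to0$. So the Cauchy data of $g$ at $0$ are uniformly $O(\|g\|_{L^2})$. Likewise, the spectral projection of the companion matrix onto the roots near $\mathrm il\nu_0$ is uniformly bounded. Applying this projection and using $c_l\ne0$, we obtain
$$
\sum_j\zeta_j^l=O(\eta+\rho^{l+1}),\qquad l=1,\dots,N.
$$
By Newton's identities, the first $N$ power sums of $N$ numbers vanish together only at the origin. By compactness, one of them satisfies $|\sum_j\zeta_j^l|\ge c\rho^l$. Hence $\rho^N\le\rho^l=O(\eta)$.

**Step 3.** All angles vary by $O(\rho+\eta)$ on $[0,1]$, and $f_j(\delta(0))=O(\rho)$ for $j\in\mathcal U$. For $j\in\mathcal D$, integrate (1.1) against a smooth bump function on $(0,1)$ to get $f_j(\delta(0))=O(\rho+\eta)$.

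Since $L$ is positive definite modulo rotations, the potential energy is $O(\rho^2+\eta^2)$ on $[0,1]$. So is the mean kinetic energy. Thus
$$
W(0)\le\eta^2+\int_0^1W\,dt=O(\eta^{2/N}).\qquad ∎
$$

## 6. Illustrative Power System Examples

### 6.1. Case 1

Consider the three-generator example of [3] at its critical damping:
$$
M=I,\quad D=\operatorname{diag}(0,0,1.5),\quad a_{12}=a_{13}=1,\quad a_{23}=\tfrac12,\quad \delta^0=(0,\pi/3,\pi/3).
$$
Up to scaling, (2.2) has the single solution $\epsilon=(1,-1,0)$. However,
$$
f_3(\delta^0+s\epsilon)=\sin(\tfrac\pi3-s)+\tfrac12\sin s-\tfrac{\sqrt3}2=\tfrac{\sqrt3}2(\cos s-1).
$$
There is no mirror mode, so the operating point is asymptotically stable by Theorem 4.6. This agrees with the negative Lyapunov coefficient computed numerically in [3].

### 6.2. Case 2

We now show that Corollary 4.3 fails without (A). Join three undamped nodes of unit inertia in a triangle with unit weights. Connect each to a damped node $4$ with weight $3$. Let
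$$
P_1=P_2=P_3=P\in\big(2,\tfrac{3\sqrt3}2\big),\qquad P_4=-3P,\qquad \delta_4=0.
$$
On the simplex $\delta_1+\delta_2+\delta_3=\pi$, $\delta_j\ge0$, the function $\sum_j\sin\delta_j$ is strictly concave. Its maximum is $3\sqrt3/2$, and it is at most $2$ on the boundary. Its level set at $P$ is therefore a closed curve, and this curve is a periodic orbit of
$$
\dot\delta_1=\sqrt2(\cos\delta_2-\cos\delta_3)\qquad\text{(and cyclically)}.
$$
Along it,
$$
\begin{aligned}
\ddot\delta_1&=-2\sin(\delta_2+\delta_3)+2\cos\delta_1(\sin\delta_2+\sin\delta_3)\\
&=P-3\sin\delta_1-\sin(\delta_1-\delta_2)-\sin(\delta_1-\delta_3),
\end{aligned}
$$
and the flow into node $4$ equals $3P$. We have obtained a periodic solution of (1.1), although every undamped node injects positive power. The three rotor angles move as the angles of a triangle with fixed perimeter and circumradius.

## 7. Conclusions

When undamped nodes are nonadjacent, imaginary eigenvalues destroy asymptotic stability of an operating point only in the presence of a mirror mode. A mirror mode needs two undamped nodes whose ratios of power to inertia sum to zero, so generators with positive output cannot sustain one. Convergence can nevertheless be very slow, and for identical units its exponent tends to zero as their number grows.

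Two questions remain open. We have no stability criterion for three or more undamped nodes when (A) fails, and Case 2 shows that new kinds of hidden oscillation occur there. We also have not determined the decay rate at the nonzero loadings excluded in Theorem 5.1.

## References

[1] A. Arapostathis, S. Sastry, and P. Varaiya, *Global analysis of swing dynamics*, IEEE Trans. Circuits Syst., 29 (1982), pp. 673–679.

[2] A. R. Bergen and D. J. Hill, *A structure preserving model for power system stability analysis*, IEEE Trans. Power App. Syst., 100 (1981), pp. 25–35.

[3] A. Gholami and X. A. Sun, *The impact of damping in second-order dynamical systems with applications to power grid stability*, arXiv:2010.06662.

[4] V. Grushkovskaya, *Estimate of the decay rate of solutions of a nonlinear system with coinciding frequencies* (in Russian), Zb. Pr. Inst. Mat. NAN Ukr., 13, no. 3 (2016), pp. 69–84.

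[5] V. Grushkovskaya and A. Zuyev, *Asymptotic behavior of solutions of a nonlinear system in the critical case of q pairs of purely imaginary eigenvalues*, Nonlinear Anal., 80 (2013), pp. 156–178.

[6] M. Haragus and G. Iooss, *Local Bifurcations, Center Manifolds, and Normal Forms in Infinite-Dimensional Dynamical Systems*, Springer, 2011.

[7] E. Hille, *Ordinary Differential Equations in the Complex Domain*, Wiley, 1976.

[8] A. Khare and U. Sukhatme, *Connecting Jacobi elliptic functions with different modulus parameters*, Pramana, 63 (2004), pp. 921–936.

[9] F. J. Koerts, M. Bürger, A. J. van der Schaft, and C. De Persis, *Topological and graph-coloring conditions on the parameter-independent stability of second-order networked systems*, SIAM J. Control Optim., 55 (2017), pp. 3750–3778.

[10] A. N. Kuznetsov, *Existence of solutions entering at a singular point of an autonomous system having a formal solution*, Funct. Anal. Appl., 23 (1989), pp. 308–317.

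[11] F. W. J. Olver et al., eds., *NIST Handbook of Mathematical Functions*, Cambridge University Press, 2010, Chapter 22.

[12] S. Parthasarathy and M. Lakshmanan, *On the analytic structure of the driven pendulum*, J. Phys. A, 23 (1990), L1223.

[13] R. M. Rosenberg, *On nonlinear vibrations of systems with many degrees of freedom*, Adv. Appl. Mech., 9 (1966), pp. 155–242.

[14] C. L. Siegel and J. K. Moser, *Lectures on Celestial Mechanics*, Springer, 1971.

[15] S. J. Skar, *Stability of power systems and other systems of second order differential equations*, PhD thesis, Iowa State University, 1980.

[16] S. E. Tuna, *Synchronization of small oscillations*, arXiv:1808.00322.

[17] H. L. Turrittin, *Convergent solutions of ordinary linear homogeneous differential equations in the neighborhood of an irregular singular point*, Acta Math., 93 (1955), pp. 27–66.

[18] G. J. Woeginger and Z. Yu, *On the equal-subset-sum problem*, Inform. Process. Lett., 42 (1992), pp. 299–302.

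## Appendix A. Proof of Lemma 3.2

For $z_2=0$, equation (3.2) says $\int_0^\Phi(1+zu^2+bu^4)^{-1/2}du=1$. Hence $\Phi(z,0,b)=\phi(1)$, where
$$
\phi''=z\phi+2b\phi^3,\qquad \phi(0)=0,\quad\phi'(0)=1.
$$
Write $\phi=\sum_sb^s\phi_s$ and $z=\lambda^2$. Then $\phi_0(\tau)=\sinh(\lambda\tau)/\lambda$. For $s\ge1$,
$$
\phi_s''-z\phi_s=2\sum_{s_1+s_2+s_3=s-1}\phi_{s_1}\phi_{s_2}\phi_{s_3},\qquad \phi_s(0)=\phi_s'(0)=0. \tag{A.1}
$$
Each $\phi_s(1)$ is entire in $z$. So $H_s$ is entire and $G_s$ is meromorphic. Suppose that a finite linear combination of the functions in the lemma is constant.

**Step 1: no $G$ term occurs.** In $|z|\le\pi^2$, the only zero of $\phi_0(1)$ is a simple one at $z=-\pi^2$. At that point,
$$
\phi_1(1)=2\pi^{-4}\int_0^1\sin^4(\pi\tau)\,d\tau>0.
$$
The most singular term of $G_s$ is $(s+1)(-\phi_1(1))^s/\phi_0(1)^{s+2}$. Thus $G_s^{(r)}$ has a pole of exact order $r+s+2=\ell-s+2$ there.

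Among the $\alpha$ appearing in $G$ terms, choose one of largest modulus. Only the $G$ terms with this $\alpha$ are singular at $\xi=-\pi^2/\alpha$. Their poles have distinct orders, which is a contradiction.

**Step 2: no $H$ term occurs.** By induction in (A.1), $\phi_s(\tau)=\lambda^{-1-4s}\chi_s(\lambda\tau)$. Here $\chi_s(w)$ is a combination of the $e^{jw}$, $|j|\le2s+1$, with polynomial coefficients, and the coefficient of $e^{(2s+1)w}$ is a positive constant. Since $\partial_z=(2\lambda)^{-1}\partial_\lambda$, it follows that
$$
H_s^{(r)}(\lambda^2)=\sum_{|j|\le2s+2}R_j(\lambda)e^{j\lambda}
$$
with Laurent polynomials $R_j$. The highest power in $R_{2s+2}$ has exponent $-2-4s-r=-\ell-2s$. By evenness in $\lambda$, the same holds for $R_{-2s-2}$.

Put $\xi=w^2$, and choose a term for which $\beta=(2s+2)\sqrt\alpha$ has largest modulus. A term with indices $(\alpha',s')$ contains $e^{\beta w}$ exactly when $(2s'+2)^2\alpha'=\beta^2$. These terms have distinct $s'$, so their coefficients of $e^{\beta w}$ have distinct degrees and cannot cancel. Distinct exponentials are linearly independent over the rational functions, and $\beta\ne0$. This is again a contradiction. ∎

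## Appendix B. Proof of Lemma 4.5

We pass to subsequences freely. Rotate each oscillation so that $\Delta=(\delta_v-\delta_v^0)_{v\in\mathcal D}$ has zero sum. We may assume that the set $\mathcal U_0$ of moving nodes with $P_j=0$ is fixed.

For $j\in\mathcal U_0$, choose $\psi_j$ near $\delta_j^0$, and put $x_j=\delta_j-\psi_j$ and $c_{jv}=a_{jv}e^{\mathrm i(\psi_j-\delta_v)}$. By Theorem 4.2,
$$
\sum_{j\in\mathcal U_0}\operatorname{Im}(c_{jv}e^{\mathrm ix_j})\ \text{ is constant for each }v\in\mathcal D. \tag{B.1}
$$
Through (4.1), $k_j$ is a smooth function of the damped angles, with limit $k_j^0>0$. Differentiation gives $m_j\,\partial k_j/\partial\delta_v=\operatorname{Im}c_{jv}$.

We use the following standard facts [11]. A small nonconstant solution of $\ddot x=-k\sin x$ satisfies $e^{\pm\mathrm ix}=(\operatorname{dn}u\pm\mathrm i\,\mathsf k\operatorname{sn}u)^2$, where $u=\sqrt k\,(t-t_1)$ and $\mathsf k$ is the modulus. With $K,K'$ the complete elliptic integrals, put
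$$
\nu=\frac{\pi\sqrt k}{2K},\qquad h=\frac{K'}{\sqrt k},\qquad q=e^{-2\nu h}.
$$
Thus $\nu$ is the frequency and $q$ is the nome.

- We have $x(t+\pi/\nu)=-x(t)$.
- The functions $e^{\pm\mathrm ix}$ have period $4\mathrm ih$, and their poles lie on the lines $\operatorname{Im}t\in h+2h\mathbb Z$.
- On $\operatorname{Im}t=h$, the poles of $e^{\mathrm ix}$ and $e^{-\mathrm ix}$ alternate with spacing $\pi/\nu$. Each is double, with leading coefficient $-4/k$.

Finally, with $\langle\cdot\rangle$ denoting the time average, the following two quantities depend only on $q$:
$$
k/\nu^2=1+8q+O(q^2),\qquad \eta:=1-\langle\cos x\rangle=16q+O(q^2). \tag{B.2}
$$
Along our sequence, $q_j\to0$ and $\nu_j^2\to k_j^0$.

**Step 1: the poles cancel within clusters.** Consider the part of (B.1) with the smallest value $h$ of $h_j$. It has no poles on $\operatorname{Im}t=h$. Being real on the real axis and $4\mathrm ih$-periodic, it is entire. By induction, the part with any given value of $h_j$ is entire.

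Let $\mu_{jv}$ be the atomic measure on the line $\operatorname{Im}t=h_j$ with mass $c_{jv}/k_j$ at each pole of $e^{\mathrm ix_j}$ and mass $-\bar c_{jv}/k_j$ at each pole of $e^{-\mathrm ix_j}$. We have shown that $\sum_j\mu_{jv}=0$.

After passing to a subsequence, each pair $j,l$ is of one of two kinds:

- throughout the sequence, $h_j=h_l$ and $\nu_j/\nu_l$ is a fixed rational number;
- for each rational $r$, the equalities $h_j=h_l$ and $\nu_j/\nu_l=r$ hold together only finitely often.

Pairs of the first kind define an equivalence relation, whose classes we call *clusters*. For a pair of the second kind, the density of common atoms tends to zero.

The sum of $\mu_{jv}$ over a cluster is periodic with bounded period. If it is nonzero, its atoms have density bounded below, and other clusters cannot cancel them all. So, late in the sequence, every cluster $R$ satisfies
$$
\sum_{j\in R}\mu_{jv}=0\quad(v\in\mathcal D),\qquad\text{and hence}\qquad\sum_{j\in R}m_j\nu_j\nabla\log k_j=0. \tag{B.3}
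$$
The second identity follows by taking the mass per unit length.

**Step 2: the averaged power balance.** Let $V$ be the potential energy as a function of the damped angles, with each undamped node placed at its nearby rest position. Its Hessian at the operating point is a Schur complement of $L$, so it is positive definite modulo rotations. At the damped angles of our oscillations, this gives $|\Delta|=O(|\nabla V|)$ and $\nabla V\cdot\Delta\ge0$.

A balanced group sends no net flow to $v$, whether it is moving or at rest. A node $j\in\mathcal U_0$ sends $\operatorname{Im}c_{jv}$ at rest and $(1-\eta_j)\operatorname{Im}c_{jv}$ on average. Averaging the equations of the damped nodes therefore gives
$$
\nabla V+\sum_{j\in\mathcal U_0}m_j\eta_j\nabla k_j=0. \tag{B.4}
$$
Call a cluster *pure* if all its frequencies are equal, and *mixed* otherwise. In a pure cluster, $q_j$, $k_j$, and $\eta_j$ do not depend on $j$. By (B.3), such a cluster contributes nothing to (B.4).

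**Step 3: there are no mixed clusters.** Suppose there are, and let $q_*$ be the largest nome in them. Then (B.4) gives $\Delta=O(q_*)$. For $j$ in a mixed cluster $R$, put $g_j=\Delta\cdot\nabla\log k_j$. By (B.2),
$$
g_j=\log(k_j/k_j^0)+O(q_*^2)=\log(\nu_j^2/k_j^0)+8q_j+O(q_*^2).
$$
The frequency ratios in $R$ are fixed, so they equal their limits. Thus $\nu_j^2/k_j^0$ is the same for all $j\in R$. Now (B.3) gives
$$
g_j=8(q_j-\bar q_R)+O(q_*^2),
$$
where $\bar q_R$ is the mean of the $q_j$ over $R$ with weights $m_j\nu_j$.

Let $q_R$ be the nome of the members of $R$ with lowest frequency. Every other member has $q_j=q_R^{\,r}=o(q_R)$ for some fixed $r>1$. Since $R$ is mixed, $\bar q_R=(w_R+o(1))q_R$ with $w_R<1$. Consequently
$$
\sum_{j\in R}m_j\eta_jk_jg_j=(C_R+o(1))q_R^2+O(q_*^3),\qquad C_R>0.
$$
The sum over all mixed clusters is eventually positive. By (B.4), it equals $-\nabla V\cdot\Delta\le0$, a contradiction.

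**Step 4: conclusion.** All clusters are pure, so $\nabla V=0$ and $\Delta=0$. If $\mathcal U_0$ is empty, Theorem 4.2 provides a balanced group.

Otherwise, fix $j\in\mathcal U_0$ and a pole of $e^{\mathrm ix_j}$ on $\operatorname{Im}t=h_j$. The motions in the cluster of $j$ are time translates of $x_j$. Those singular at this pole are exactly the ones with $x_l=\epsilon_lx_j$, $\epsilon_l=\pm1$. The first identity in (B.3), evaluated at the pole, is (4.2) for this set of nodes. ∎

## Appendix C. Proof of Theorem 5.1(ii)

**Step 1: normal form.** The linearization splits into two invariant subspaces. The first consists of perturbations in which all undamped nodes move alike. It is asymptotically stable by LaSalle's principle: if the damped nodes are at rest, the equation at $v$ stops the undamped nodes as well.

The second consists of perturbations of the undamped nodes with zero sum. We identify it with $E_c=\{z\in\mathbb C^N:\sum_jz_j=0\}$, so that $\delta_j-\delta_j^0=z_j+\bar z_j$ and $\dot z=\mathrm i\nu_0z$.

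Let $S$ be the cyclic shift of the undamped nodes. The equivariant center manifold and normal form theorems [6] give the following.

- There is a formal embedding of $E_c$, tangent to the inclusion and commuting with $S$, that carries a formal vector field $\hat F$ to that of (1.1).
- The field $\hat F$ commutes with $S$ and with all rotations $z\mapsto e^{\mathrm i\varphi}z$.
- For every $r$, the flow on a true center manifold has the form $\dot z=F_r(z)+\mathcal R(z)$. Here $F_r$ is the truncation of $\hat F$ at degree $r$, $\mathcal R=O(|z|^{r+1})$, and $\nabla\mathcal R=O(|z|^r)$.

Let $\omega=e^{2\pi\mathrm i/N}$ and $\mathbf e=(\omega^j)_{j=1}^N$. The line $\mathbb C\mathbf e$ is the fixed space of $\omega^{-1}S$. Hence
$$
\hat F(\zeta\mathbf e)=\big(g(s)+\mathrm ih(s)\big)\zeta\mathbf e,\qquad s=|\zeta|^2,
$$
with real formal series satisfying $g(0)=0$ and $h(0)=\nu_0$.

**Step 2: the first dissipative term.** On the formal image of $\mathbb C\mathbf e$, the damped angles are invariant under $\zeta\mapsto\omega\zeta$. Apart from a series in $s$, each therefore equals $2\operatorname{Re}(b_j\zeta^N)+O(|\zeta|^{N+1})$.

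Let $\bar W(s)$ be the average of $W$ over $\arg\zeta$, so that $\bar W'(0)>0$. Averaging (2.1) gives
$$
2s\,g(s)\bar W'(s)=-2N^2\nu_0^2\sum_{j\in\mathcal D}d_j|b_j|^2\,s^N+O\big(s^2g(s)^2\big)+O(s^{N+1}).
$$
Thus $g(s)=-\lambda s^{N-1}+O(s^N)$, with $\lambda>0$ unless all $b_j$ vanish.

Suppose they all vanish, and set $\bar\zeta=0$ in the formal series. The time derivative becomes $\mathrm i\nu_0\zeta\partial_\zeta$, and the damped angles are constant up to $O(\zeta^{N+1})$. By (5.1), $\delta_j-\delta_j^0=X(\omega^j\zeta)+O(\zeta^{N+1})$ for $j\in\mathcal U$. The coefficient of $\zeta^N$ in the constant $\mathcal I$ is then $\mathrm imN^2\nu_0c_N\ne0$, which is impossible. So $\lambda>0$.

**Step 3: deviation from the formal solution.** Let $r$ be large, and let $g_r,h_r$ be the truncations corresponding to $F_r$. Solve $\dot\rho=\rho g_r(\rho^2)$ and $\dot\varphi=h_r(\rho^2)$ with small $\rho(0)=\rho_0>0$. Then $\rho\asymp t^{-1/(2N-2)}$ as $t\to\infty$.

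We seek a true solution $z=e^{\mathrm i\varphi}(\rho\mathbf e+w)$ with $w=o(\rho)$. In real coordinates for $w$, and with $\rho\in(0,\rho_0]$ as the independent variable,
$$
w'=B_r(\rho)w+Q(\rho,w),\qquad B_r=\frac{\nabla F_r(\rho\mathbf e)-\mathrm ih_r(\rho^2)}{\rho g_r(\rho^2)}. \tag{C.1}
$$
Here $Q(\rho,0)=O(\rho^{r+2-2N})$. For $|w|\le\rho$, we also have $\nabla_wQ=O\big(\rho^{1-2N}(|w|+\rho^r)\big)$. As $r\to\infty$, the Laurent series of $B_r$ agrees to increasing order with a fixed formal Laurent series $\hat B$.

The formal Hukuhara–Turrittin theorem [17] provides an invertible formal Puiseux matrix $\hat T$ with
$$
\hat T^{-1}(\hat B\hat T-\hat T')=\Lambda(\rho)+G/\rho.
$$
Here $G$ is constant, and $\Lambda$ is diagonal with entries that are finite linear combinations of powers $\rho^{-\beta}$, $\beta>1$. Truncate $\hat T$ at a high order to obtain $T$. For every sufficiently large $r$, in the maximum norm and for small $\rho$,
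$$
\|T^{\pm1}\|\le\rho^{-\ell},\qquad \|T^{-1}(B_rT-T')-\Lambda\|\le\Gamma/\rho,
$$
with $\ell$ and $\Gamma$ independent of $r$. Choose $K>\max(2\Gamma,\,3\ell+2N)$, then a large $r>K+\ell+2N$, and then $\rho_0$ small.

**Step 4: fixed point.** Write $\|w\|_\beta=\sup_\rho\rho^{-\beta}|w(\rho)|$, and consider the scalar equation $u'=\Lambda_ju+b$.

If $\operatorname{Re}\Lambda_j\le0$ near $0$, solve it by integrating from $0$. Otherwise $\operatorname{Re}\Lambda_j\ge2K/\rho$ on $(0,\rho_0]$, and we integrate from $\rho_0$. In both cases $\|u\|_K\le K^{-1}\|b\|_{K-1}$.

Since $K>2\Gamma$, a Neumann series absorbs the remainder of size $\Gamma/\rho$. Conjugating by $T$ and taking real parts, we obtain a right inverse $\mathcal G$ of $\partial_\rho-B_r$ with
$$
\|\mathcal Gb\|_{K-\ell}\le(2/K)\,\|b\|_{K+\ell-1}.
$$
On the ball $\|w\|_{K-\ell}\le1$, the map $w\mapsto\mathcal GQ(\cdot,w)$ has Lipschitz constant $O(\rho_0^{K-3\ell-2N+2})$. Its value at $0$ has norm $O(\rho_0^{r+3-2N-K-\ell})$. Both exponents are positive, so for small $\rho_0$ this map is a contraction of the ball.

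Its fixed point solves (C.1) with $w=o(\rho)$. The corresponding solution of (1.1) satisfies $|y-y^0|\asymp\rho\asymp t^{-1/(2N-2)}$. ∎
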